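# LIMIT LAWS OF THE KERNEL ESTIMATE OF MATUSITA'S AFFINITY OF THREE OR MORE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $f_1,\dots,f_m$, $m\ge3$, be probability densities on the line, with Matusita's affinity $\rho=\int(f_1\cdots f_m)^{1/m}dx$. Let $\hat\rho$ be obtained by substituting kernel estimates from independent samples of size $n$, with any bounded probability kernel and any bandwidths such that $a_n\to0$ and $na_n\to\infty$.

We show that (i) $\operatorname{Var}\hat\rho=o(n^{-2/m})$, and no faster rate holds for all densities; (ii) an infinitely divisible law is a subsequential limit of the centred and scaled $\hat\rho$, for some densities with $0<\rho<1$, if and only if it has no negative jumps; (iii) for typical smooth densities, in the sense of Baire category, all these laws occur, so that $\hat\rho$ has no nondegenerate limiting distribution. For compactly supported kernels and $a_n=n^{-\theta}$ we also construct non-normal limits along the whole sequence, including stable laws of every index below 2.

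## 1. Introduction

Let $f_1,\dots,f_m$ be probability densities with respect to Lebesgue measure on the line. Their affinity, in the sense of Matusita [9], is

$$\rho=\int[f_1(x)\cdots f_m(x)]^{1/m}dx.\tag{1.1}$$

It lies in $[0,1]$ and equals 1 only when the densities coincide. Given independent random samples $X_{j1},\dots,X_{jn}$ from $f_j$, $1\le j\le m$, a kernel $k$ and bandwidths $a_n$, put $K(x)=a_n^{-1}k(x/a_n)$ and

$$\hat f_j(x)=n^{-1}\sum_{i=1}^nK(x-X_{ji}),\qquad \hat\rho=\int[\hat f_1(x)\cdots\hat f_m(x)]^{1/m}dx.\tag{1.2}$$

For $m=2$, Ahmad [1] proved that $\hat\rho$ is consistent in mean square for almost everywhere continuous densities. He noted that his results carry over to several distributions, and he asked for the limiting distribution of $\hat\rho$.

Later work suggests a normal limit at the rate $n^{-1/2}$. Moon and Hero [10] and Berrett and Samworth [2] obtain one for nearest neighbour estimates of two-sample functionals, under smoothness conditions and restrictions on low density regions. For a fixed Gaussian kernel, Sreekumar, Goldfeld and Kato [12] find normal limits for the squared Hellinger distance under the alternative, and weighted chi-square limits under the null. The $L_1$ deviation of a kernel estimate from its mean has variance $O(n^{-1})$ for every density (see Devroye [4]). It is asymptotically normal under conditions on the kernel and bandwidth alone (Giné, Mason and Zaitsev [7]).

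In this note we show that for $m\ge3$ the consistency theorem cannot be improved to a limit theorem of the same generality. Say that an infinitely divisible law has *no negative jumps* if its Lévy measure vanishes on $(-\infty,0)$. Theorem 2.1 shows that the fluctuations of $\hat\rho$ are $o(n^{-1/m})$. Theorem 2.2 shows that this is sharp, and that one $m$-tuple of smooth positive densities can have every infinitely divisible law without negative jumps as a subsequential limit. This is an analogue of Doeblin's [5] universal laws for sums, here for a bounded and consistent statistic. Theorem 2.3 gives the converse: if $0<\rho<1$, every limit law has a sub-Gaussian left tail.

Theorems 2.4 and 2.5 give non-normal limits along the whole sequence, for compactly supported kernels and power bandwidths. The densities in Theorems 2.2 and 2.4 need not be bounded, but those in Theorem 2.5 are gamma and normal.

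The use of the Efron–Stein inequality for kernel estimates follows [4]. The converse combines Talagrand's [13] convex distance inequality with a reversed Efron–Stein inequality, Lemma 2.2. The first step of that lemma is close in spirit to the reverse Poincaré inequality of Schulte and Trapp [11].

Throughout, $k$ is a bounded probability density, $a_n\to0$ and $na_n\to\infty$. Positive constants $c,C$ may change from line to line.

## 2. Main results

Write $p=1/m$, $\bar f_j=E\hat f_j$, and let $q,\hat q,\bar q$ be the geometric means of the $f_j$, the $\hat f_j$ and the $\bar f_j$. For nonnegative functions with integrals at most 1, the inequality $|s^p-t^p|\le|s-t|^p$ and Hölder's inequality give

$$\Big\|\prod_jg_j^p-\prod_jh_j^p\Big\|_1\le\sum_j\|g_j-h_j\|_1^p.\tag{2.1}$$

Since $\bar f_j\to f_j$ in $L_1$ and $E|\hat f_j-\bar f_j|\le\min\{2\bar f_j,[\bar f_j\sup k/(na_n)]^{1/2}\}$, we have, as in [1],

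$$E\|\hat f_j-f_j\|_1\to0,\qquad E\|\hat q-q\|_1\to0.\tag{2.2}$$

In (2.2), Lemma 2.1 and Theorem 2.1 we allow *defective* densities. The missing mass is placed at $\infty$, and an observation there contributes nothing to (1.2).

For a Borel set $J$, which is the whole line unless otherwise stated, put

$$Z=\int_J\hat q,\qquad u_{ji}(x)=\frac{K(x-X_{ji})}{n\hat f_j(x)},\qquad\phi_{ji}=\int_J\hat q\,u_{ji},\qquad V=\sum_{j,i}\phi_{ji}^2,$$

with $0/0=0$. We call $\phi_{ji}$ the *share* of $X_{ji}$. The shares of each sample add up to $Z$.

Suppose a set $D$ of observations is deleted, the divisor $n$ being kept, and let $v_j$ be the sum of the deleted $u_{ji}$ in sample $j$. Then $\hat q$ becomes $\hat q\prod_j(1-v_j)^p\ge\hat q(1-\sum_jv_j)$. Hence the new value $Z_D$ satisfies

$$0\le Z-Z_D\le\sum_D\phi_{ji}.\tag{2.3}$$

**LEMMA 2.1.** *Let $m\ge2$. Then $\operatorname{Var}Z\le EV$, and for all real $b$ and $t,v>0$,*

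$$P(Z\le b-t)\,P(Z\ge b,\ V\le v)\le\exp\{-t^2/(4v)\}.\tag{2.4}$$

*If $k$ has compact support, then, with $C$ depending only on $k$,*

$$EV\le\frac Cn\sum_j\int_J\bar q^{\,2}/\bar f_j.\tag{2.5}$$

**PROOF.** The Efron–Stein inequality ([3], Theorem 3.1) states that $\operatorname{Var}Z\le\sum E(Z-Z_{ji})^2$ whenever $Z_{ji}$ does not depend on $X_{ji}$. So the first claim follows from (2.3).

For a product measure, Talagrand's inequality [13] states that $P(A)P\{d(X,A)\ge r\}\le e^{-r^2/4}$, where

$$d(x,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{x'\in A}\ \sum_{l:\,x_l\ne x_l'}\alpha_l.$$

Take $A=\{Z\le b-t\}$, and let $Z(x)\ge b$ and $V(x)\le v$. If $x'\in A$ differs from $x$ on the set $D$, then $Z(x')\ge Z_D(x)$, so $\sum_D\phi_{ji}(x)\ge t$. The choice $\alpha=\phi(x)/v^{1/2}$ gives $d(x,A)\ge t/v^{1/2}$, which proves (2.4).

If $k$ has compact support, Schwarz's inequality gives $\phi_{ji}^2\le Ca_n\int_J\hat q^2u_{ji}^2$. Let $T=na_n\hat f_j(x)/\sup k$ and $\mu=ET$. Then $\sum_iu_{ji}^2\le\min(1,T^{-1})$ and $\operatorname{Var}T\le\mu$. By Chebyshev's inequality,

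$$E\,T^{2p}\min(1,T^{-1})\le(\mu/2)^{2p-1}+\min(1,4/\mu)\le6\mu^{2p-1}.$$

Thus $E\hat f_j^{2p}\sum_iu_{ji}^2\le C\bar f_j^{2p-1}/(na_n)$. The other samples are independent of this one and satisfy $E\hat f_l^{2p}\le\bar f_l^{2p}$, so (2.5) follows. ∎

**THEOREM 2.1.** *For $m\ge2$ and any densities, $\operatorname{Var}\hat\rho\le mn^{-2/m}$. If $m\ge3$, then $\operatorname{Var}\hat\rho=o(n^{-2/m})$.*

**PROOF.** Fix $j$ and let $\hat g$ be the arithmetic mean of the $\hat f_l$, $l\ne j$. Since $\hat q\le\hat f_j^p\hat g^{1-p}$,

$$n^p\phi_{ji}\le\int K(x-X_{ji})^p(\hat gu_{ji})^{1-p}dx\le\Big(\int\hat gu_{ji}\Big)^{1-p}.\tag{2.6}$$

Therefore $\sum_i(n^p\phi_{ji})^{m/(m-1)}\le1$, and

$$n^{2p}\sum_i\phi_{ji}^2\le\max_i(n^p\phi_{ji})^{(m-2)/(m-1)}\le1.$$

This proves the first claim. Splitting the first integral in (2.6) at $|x-X_{ji}|=Ra_n$ gives

$$\max_in^p\phi_{ji}\le\sup_y\Big(\int_{|x-y|\le Ra_n}\hat g\Big)^{1-p}+\Big(\int_{|u|>R}k\Big)^p.$$

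By (2.2) the first term tends to 0 in probability, and the second is small for large $R$. Bounded convergence gives the second claim. ∎

Let $\mathcal L_m$ be the weak closure of the set of laws of

$$b+\sum_{l=1}^rw_lN_l^{1/m},\tag{2.7}$$

where $r\ge1$, $b$ is real, $w_l>0$, and the $N_l$ are independent Poisson variables with means $\lambda_l>0$. This class is closed under convolution, translation and positive scaling. It contains the Poisson laws: take $b=0$, $w_l=1$, $\lambda_l=\lambda/r$ and let $r\to\infty$. Hence it contains every infinitely divisible law without negative jumps.

Let $\mathcal D$ be the set of infinitely differentiable probability densities, with the complete separable metric

$$\|f-g\|_1+\sum_{r\ge1}2^{-r}\min\Big\{1,\max_{0\le l\le r,\ |x|\le r}|f^{(l)}(x)-g^{(l)}(x)|\Big\}.$$

**THEOREM 2.2.** *Let $m\ge3$. There is a sequence $\epsilon_n\to0$, depending only on $m$, $k$ and $\{a_n\}$, with the following property. Let $s_n=o(n^{-1/m})$, and suppose that either*

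*(a) $s_n\ge\epsilon_nn^{-1/m}$, or*

*(b) $k$ has compact support and $n^{1/2}s_n\to\infty$.*

*Then, for all $(f_1,\dots,f_m)$ in a dense $G_\delta$ subset of $\mathcal D^m$, the densities are positive, $0<\rho<1$, and every law in $\mathcal L_m$ is the limit law of $(\hat\rho-\rho)/s_n$ along some subsequence.*

**PROOF.** Choose a countable dense subset $\mathcal B$ of $\mathcal D^m$ in which each tuple has compact support and satisfies $f_j\le Cf_l$ for some $C$ and all $j,l$. This is possible by truncating, and then mixing each density with a small multiple of their average.

For a tuple in $\mathcal B$ and a rational $\gamma\in(0,1/3)$, let $Z_0$ be the estimate (1.2) for the defective densities $(1-3\gamma)f_j$. By Theorem 2.1 and a diagonal argument, there is $\epsilon_n\to0$ such that, under (a),

$$n^{-1}+\operatorname{Var}Z_0=o(s_n^2)\tag{2.8}$$

for each of these countably many choices. Under (b), (2.8) follows from (2.5).

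Fix such a tuple, with affinity $\rho$, such a $\gamma$, and a law $\Lambda$ of the form (2.7). We perturb the tuple so that the law of the normalized error is close to $\Lambda$ for one large $n$.

Let $\omega$ be a smooth density supported in $(0,1)$. For large $M$ and $0<t<1$, define

$$\tau_{jl}(x)=M\omega\big(M[x-(l+1)M]-j\big),\qquad0\le l\le r,$$

$$d_j(x)=M^{-1}\big[t\,\omega(x/M+2)+(1-t)\,\omega(x/M+2+j)\big].$$

The $\tau_{jl}$ have disjoint supports, and the affinity of $d_1,\dots,d_m$ is $t$. Put $\pi_{j0}=\gamma$ and, for $l\ge1$,

$$\pi_{1l}=\lambda_l/n,\qquad\pi_{jl}=(w_ln^ps_n)^{1/(1-p)}\quad(j\ge2).$$

The last two weights tend to 0, and $n\pi_{jl}\to\infty$ for $j\ge2$. Let $\pi_j=2\gamma-\sum_{l\ge1}\pi_{jl}$, which is positive for large $n$, and

$$f_j^*=(1-3\gamma)f_j+\sum_{l=0}^r\pi_{jl}\tau_{jl}+\pi_jd_j.$$

For large $M$ the affinity of this tuple is $\rho^*=(1-3\gamma)\rho+t\prod_j\pi_j^p$. Choose $t=t_n$ so that

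$$\rho^*=EZ_0+\gamma-bs_n.$$

By (2.2), $EZ_0\to(1-3\gamma)\rho$. So $t_n\to1/2$, and the choice is permissible for large $n$.

Now fix $n$ and let $M\to\infty$. Generate each observation by choosing a component and then transforming a variable with density $\omega$ or $f_j$, using the same choices and variables for all $M$. Let $N_{jl}$ be the number of observations from $\tau_{jl}$.

The observations from $\tau_{1l},\dots,\tau_{ml}$ form a cluster whose diameter tends to 0. Almost surely, these clusters and the individual observations from the $d_j$ move infinitely far from each other and from the remaining observations. An isolated observation contributes nothing to the estimate. Consequently

$$\hat\rho^*\to Z_0+\sum_{l=0}^r\prod_j(N_{jl}/n)^p.$$

For compactly supported $k$ this follows from (2.1) and the continuity of translation in $L_1$. For general $k$, truncate $k$ and use (2.1) again.

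Thus $(\hat\rho^*-\rho^*)/s_n$ converges, as $M\to\infty$, to

$$b+\frac{Z_0-EZ_0}{s_n}+\frac{\prod_j(N_{j0}/n)^p-\gamma}{s_n}+\sum_{l=1}^rw_lN_{1l}^p\prod_{j\ge2}\Big(\frac{N_{jl}}{n\pi_{jl}}\Big)^p.$$

As $n\to\infty$, the second and third terms tend to 0 in probability by (2.8), and the last products tend to 1. The counts $N_{11},\dots,N_{1r}$ converge to independent Poisson variables with means $\lambda_l$. So the law of this expression tends to $\Lambda$.

For $i\ge1$, let $U(\Lambda,i)$ be the set of tuples for which, for some $n\ge i$, the law of $(\hat\rho-\rho)/s_n$ is at Lévy distance less than $1/i$ from $\Lambda$. It is open, since for fixed $n$ both $\rho$ and the law of the observations, in total variation, are continuous in the densities. It is dense, as we see by taking $\gamma$ small, then $n$ large, then $M$ large. Indeed, the added components have total mass $3\gamma$ and vanish on $[-M,M]$.

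The sets $\{\rho<1\}$ and $\{\min_j\min_{|x|\le i}f_j(x)>0\}$ are also open and dense. Intersect all these sets, letting $\Lambda$ run through a countable dense set of laws (2.7). Baire's theorem completes the proof, because the set of subsequential limits of a sequence is closed. ∎

For these densities both normal and Poisson limits occur. By the convergence of types theorem, no constants $b_n$, $s_n'>0$ give $(\hat\rho-b_n)/s_n'$ a nondegenerate limit along the whole sequence. Limits with infinite variance also occur, so $\limsup s_n^{-2}\operatorname{Var}\hat\rho=\infty$. Since $n^{1/m}s_n$ may tend to 0 arbitrarily slowly, the rate in Theorem 2.1 is best possible.

For the converse we need to know that $V$ is small whenever $Z$ is concentrated. Variances cannot be used, since the limit may have no moments.

**LEMMA 2.2.** *Let $m\ge2$, and replace the samples by independent Poisson processes with intensities $nf_j$, keeping the divisor $n$. Then, for all real $b$ and $L>0$,*

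$$E\min(V/L^2,1)\le C\,E\min\{(Z-b)^2/L^2,1\},\tag{2.9}$$

*where $C$ depends only on $m$.*

**PROOF.** It suffices to treat the part of $V$ that comes from one process $\eta$, with intensity measure $\lambda$, conditionally on the others. After rescaling, $L=1$ and

$$Z(\eta)=\int wS^p,\qquad\phi_y(\eta)=\int w(x)S(x)^{p-1}K(x-y)\,dx,\qquad V=\sum_{y\in\eta}\phi_y(\eta)^2,$$

where $S(x)=\sum_{y\in\eta}K(x-y)$ and $w\ge0$ is fixed. The shares are bounded, by Hölder's inequality, and $\lambda$ is finite. So all moments below are finite.

Write $D_yH=H(\eta+\delta_y)-H(\eta)$. We use Mecke's formula $E\sum_{y\in\eta}h(y,\eta)=\int Eh(y,\eta+\delta_y)\,d\lambda$, and the bounds

$$\int(ED_yH)^2d\lambda\le\operatorname{Var}H\le\int E(D_yH)^2d\lambda\tag{2.10}$$

for square integrable $H$ ([8], Chapters 4 and 18). Put $\Phi_y=\phi_y(\eta+\delta_y)$, so that $EV=\int E\Phi_y^2\,d\lambda$. Since $1-(1-u)^p\ge pu$, we have $D_yZ\ge p\Phi_y$.

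Adding a point $z$ cannot increase any existing share. As the shares add up to $Z$, their total decrease is

$$\sum_{y\in\eta}[\phi_y(\eta)-\phi_y(\eta+\delta_z)]=\Phi_z-D_zZ\le(1-p)\Phi_z.$$

The upper bound in (2.10) and Mecke's formula now give

$$\int\operatorname{Var}\Phi_y\,d\lambda(y)\le\int E\sum_{y\in\eta}[\phi_y(\eta)-\phi_y(\eta+\delta_z)]^2d\lambda(z)\le(1-p)^2EV.$$

Hence

$$p\,EV\le\int(E\Phi_y)^2d\lambda.\tag{2.11}$$

Let $H=\max\{-2,\min(Z-b,2)\}$, $\varepsilon=EH^2$ and $A=\{|Z-b|\le1\}$. Then $P(A^c)\le\varepsilon$ and $D_yH\ge p1_A\min(\Phi_y,1)$. By the lower bound in (2.10),

$$\int\{E1_A\min(\Phi_y,1)\}^2d\lambda\le\varepsilon/p^2.\tag{2.12}$$

We must show that $E\min(V,1)\le C\varepsilon$. Put $\delta=256\varepsilon/p^4$. We may assume $\delta\le p/16$, since otherwise the claim is trivial. On the set $B=\{y:P(\Phi_y>1)>p/8\}$, the expectation in (2.12) is at least $p/16$. So $\lambda(B)\le\delta$.

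Delete the points of $\eta$ in $B$, and mark with primes the quantities for the resulting Poisson process $\eta'$. Since $P(\eta'\ne\eta)\le\delta$, we have $\varepsilon'\le5\delta$. For $y\notin B$, the probability that $A'$ fails or $\Phi_y'>1$ is at most $\delta+\varepsilon+p/8\le p/4$. By Schwarz's inequality,

$$E\Phi_y'\le E1_{A'}\min(\Phi_y',1)+\tfrac12(pE\Phi_y'^2)^{1/2}.$$

Take $L_2(\lambda)$ norms over $B^c$, and apply (2.11) and (2.12) to $\eta'$. This gives

$$(pEV')^{1/2}\le(5\delta)^{1/2}/p+\tfrac12(pEV')^{1/2}.$$

Thus $EV'\le20\delta/p^3$, and $E\min(V,1)\le\delta+EV'\le C\varepsilon$. ∎

**THEOREM 2.3.** *Let $m\ge2$, and let the densities be arbitrary with $0<\rho<1$. Suppose that $(\hat\rho-b_n)/s_n$ converges in law to $W$ along a subsequence, for some constants $b_n$ and $s_n>0$. Then, for some $M>0$,*

$$P(W<-M-t)\le2\exp\{-t^2/(4M^2)\}\qquad\text{for all }t>0.\tag{2.13}$$

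**PROOF.** All limits are taken along the subsequence.

*Step 1. If $(\hat\rho-b_n)/s_n$ is tight and $s_n\ge cn^{-1/2}$, then $V/s_n^2$ is tight.*

Consider the deletion in (2.3). Mark the new quantities with primes, and give the deleted observations share 0. Where $\hat q'>0$ we have $\sum_i|u_{ji}-u_{ji}'|=2v_j$. So, everywhere,

$$\sum_i|\hat qu_{ji}-\hat q'u_{ji}'|\le\hat q-\hat q'+2\hat qv_j.$$

Thus the deletion changes $V^{1/2}$ by at most $(m+2)\sum_D\phi_{ji}$.

Let $N_1,\dots,N_m$ be independent Poisson variables with mean $n$, independent of the observations, and extend sample $j$ to size $\max(n,N_j)$. Both the original samples and the Poisson samples arise by deleting at most $|N_j-n|$ final observations from each extended sample. Given the $N_j$, the shares within an extended sample are exchangeable, with sum at most $\max(1,N_1/n,\dots,N_m/n)$. So the deleted shares have total $O_P(n^{-1/2})$.

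Hence $Z$ and $V^{1/2}$ differ from their Poisson versions by $O_P(n^{-1/2})$. The claim follows from (2.9), with $L$ a large multiple of $s_n$.

*Step 2. Necessarily $\liminf n^{1/2}s_n>0$.*

Otherwise $Y=n^{1/2}(\hat\rho-b_n)\to0$ in probability along a further subsequence. There $nV$ is tight, by Step 1 applied with the norming $n^{-1/2}$.

Since $0<\rho<1$, the density $q/\rho$ differs from some $f_j$, say $f_1$. Choose a Borel set $A$ such that $h=1_A-\int_Af_1$ satisfies $\int hq\ne0$. Let

$$\Delta_i=\int\hat q\,[1-(1-u_{1i})^p]\le\phi_{1i}$$

be the loss from deleting $X_{1i}$. Then $\sum_i\Delta_i\le1$, and $Y-n^{1/2}\Delta_i$ is independent of $X_{1i}$. As $Eh(X_{1i})=0$, Taylor's formula gives

$$\begin{aligned}E\Big[\sin Y\cdot n^{-1/2}\sum_ih(X_{1i})\Big]&=n^{-1/2}\sum_iE\big[\{\sin Y-\sin(Y-n^{1/2}\Delta_i)\}h(X_{1i})\big]\\&=E\Big[\cos Y\sum_i\Delta_ih(X_{1i})\Big]+O\big(E\min\{n^{1/2}V,1\}\big).\end{aligned}\tag{2.14}$$

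The left side tends to 0 by Schwarz's inequality, and the remainder tends to 0 because $nV$ is tight.

On the other hand, $|1-(1-u)^p-pu|\le u^2$ on $[0,1]$, and $\sum_iu_{1i}^2\le\sup k/(na_n\hat f_1)$. Also $\sum_iu_{1i}1_A(X_{1i})$ is the ratio of the kernel estimates of $f_11_A$ and $f_1$. Both sums are bounded by 1. By (2.2) they converge to $0$ and $1_A$, respectively, in measure for $dP\times q\,dx$. Since $E\|\hat q-q\|_1\to0$, it follows that $\sum_i\Delta_ih(X_{1i})\to p\int hq$ in probability. So the right side of (2.14) has a nonzero limit, a contradiction.

*Step 3.* By Steps 1 and 2 there is $M$ such that

$$P(\hat\rho\ge b_n-Ms_n,\ V\le M^2s_n^2)\ge1/2$$

for all large $n$. Apply (2.4) and pass to the limit. ∎

**COROLLARY 2.1.** *Let $m\ge3$. An infinitely divisible law is a subsequential limit law of $(\hat\rho-b_n)/s_n$, for some densities with $0<\rho<1$ and some $b_n$ and $s_n>0$, if and only if it has no negative jumps.*

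**PROOF.** Sufficiency is contained in Theorem 2.2. A law with negative jumps has as a convolution factor a nontrivial compound Poisson law with jumps below some $-\delta<0$. Its mass below $-t$ is therefore at least $\exp(-Ct\log t)$ for large $t$, contrary to (2.13). ∎

For stable laws no subsequence is needed.

**THEOREM 2.4.** *Let $m\ge3$, let $k$ vanish outside $[-1,1]$, and let $a_n=n^{-\theta}$ with $0<\theta<1$. For each $\alpha\in(0,2)$ there are densities in $\mathcal D$ with $0<\rho<1$, and constants $b_n$ and $s_n>0$, such that $(\hat\rho-b_n)/s_n$ converges in law to a nondegenerate stable law of index $\alpha$.*

**PROOF.** Put $d_r=2^{-r\theta}$, $A=5+2/\alpha$, and

$$w_{rl}=r^{-A}(r^2/l)^{1/\alpha}\le r^{-5},\qquad r\ge r_0,\quad1\le l\le r^3.$$

Choose $0<\delta_r\le d_r/6$ so small that $\|k(\cdot-t)-k\|_1^p\le2^{-r}$ for $|t|\le3\delta_r/d_r$. Assign to the pairs $(r,l)$ distinct positive multiples $z_{rl}$ of 10, called sites.

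Give $f_1$ a smooth bump of mass $2^{-r}r^{-2}$ within $\delta_r$ of $z_{rl}$. Give each other density a smooth bump of mass $w_{rl}^{1/(1-p)}$ within $\delta_r$ of $z_{rl}+d_r$. For large $r_0$ the total masses are less than 1, and we complete each density by a multiple of $\omega$. Then $0<\rho<1$. By Lemma 2.1, the contribution of the interval $(-1,2)$ to $\hat\rho$ has variance $O(n^{-1})$.

Let $\chi(t)=\int k(x)^pk(x-t)^{1-p}dx$. This function is continuous, at most 1, equal to 1 at 0, and zero for $t\ge2$. Write $\chi_r=\chi(d_r/a_n)$ and $\ell=\log_2n$.

A site with $d_r>3a_n$ contributes nothing to $\hat\rho$. The other sites, which we call active, have $r\ge\ell-C$. By (2.1), an active site containing $N_j$ observations of sample $j$ contributes

$$\prod_j(N_j/n)^p\,[\chi_r+O(2^{-r})].$$

The following three events have probability tending to 1.

1. No site with $r>2\ell$ contains an observation of the first sample, since $n\sum_{r>2\ell}r2^{-r}\to0$.
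2. No active site contains two such observations, since $\sum_{r\ge\ell-C}r^3(n2^{-r}r^{-2})^2\to0$.
3. At the $O(\ell^4)$ active sites with $r\le2\ell$, the counts of the other samples equal their means up to a relative error $n^{-1/3}$. This follows from Chebyshev's inequality, as these means are at least $n\ell^{-C}$.

On these events the sites contribute $n^{-p}\{\sum_i\xi_{ni}+O(\ell^4n^{-1/3})\}$ in total, where $\xi_{ni}=w_{rl}\chi_r$ if $X_{1i}$ is at site $(r,l)$, and $\xi_{ni}=0$ if it is at no site.

Define $\sigma_n$ by $\sigma_n^\alpha=\sum_rn2^{-r}\chi_r^\alpha$. It is bounded away from 0 and $\infty$. For $t>0$,

$$nP(\xi_{n1}>t\sigma_n\ell^{-A})=\sum_rn2^{-r}r^{-2}\,\#\Big\{l\le r^3:\ \frac l{r^2}<\Big(\frac{\ell^A\chi_r}{r^At\sigma_n}\Big)^\alpha\Big\}.$$

Only $r\ge\ell-C$ contribute, and the weights $n2^{-r}$ decrease geometrically. So this expression tends to $t^{-\alpha}$, and it is at most $Ct^{-\alpha}$ for all $t$.

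The last bound shows that the second moments of the variables $\xi_{ni}\ell^A/\sigma_n$, truncated at $\delta$, add up to at most $C\delta^{2-\alpha}$. By the convergence criterion for triangular arrays ([6], Chapter XVII), their suitably centred sums converge to the law with Lévy measure $\alpha t^{-\alpha-1}dt$ on $(0,\infty)$ and no normal part. With $s_n=n^{-p}\ell^{-A}\sigma_n$, all other fluctuations are $o_P(s_n)$. ∎

Non-normal limits also occur for familiar densities.

**THEOREM 2.5.** *Let $m\ge3$ and $\nu>2(m-1)/(m-2)$. Let $f_1(x)=x^{\nu-1}e^{-x}/\Gamma(\nu)$ for $x>0$, and let $f_2,\dots,f_m$ be standard normal. Let $k$ vanish outside $[-1,1]$, and put $a_n=n^{-1/\nu}$ and $s_n=a_n^{1-p}n^{-p}$. Then $(\hat\rho-E\hat\rho)/s_n$ converges in law to*

$$W=(2\pi)^{-(1-p)/2}\int_{-1}^\infty[S(t)^p-ES(t)^p]\,dt,\qquad S(t)=\sum_{y\in\eta}k(t-y),\tag{2.15}$$

*where $\eta$ is a Poisson process on $(0,\infty)$ with intensity $y^{\nu-1}/\Gamma(\nu)$, and the integral converges in mean square. The law of $W$ is neither degenerate nor normal.*

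**PROOF.** Put $\beta=(\nu-1)(1-2p)-1$ and $\kappa=1+p(\nu-1)$. Then $\beta>0$, $ns_n^2=a_n^{-\beta}$ and $2\kappa+\beta=\nu$. For $R\ge2$, let $W_R$ be (2.15) with upper limit $R$, and let

$$T_{nR}=s_n^{-1}\int_{-\infty}^{Ra_n}\hat q=\int_{-1}^R\Big[\sum_ik(t-X_{1i}/a_n)\Big]^p\prod_{j\ge2}\hat f_j(a_nt)^p\,dt.$$

On $[0,R+1]$ the point process of the $X_{1i}/a_n$ converges to $\eta$ in total variation. For $j\ge2$, $\hat f_j(a_nt)\to(2\pi)^{-1/2}$ in mean square, uniformly on $[-1,R]$. Moreover $ET_{nR}^2$ is bounded in $n$. Hence $T_{nR}-ET_{nR}\to W_R$ in law, and $\lim_nET_{nR}\le CR^\kappa$.

For large $n$ we have $\bar f_1(x)\ge cx^{\nu-1}$ on $[2a_n,1]$. On $[1,\infty)$ we have $ce^{-x}\le\bar f_1(x)\le C$, and $\bar f_j(x)\le Ce^{-x^2/8}$ for $j\ge2$. So for any $J\subset(Ra_n,\infty)$ and all large $n$, Lemma 2.1 gives

$$\operatorname{Var}Z\le EV\le Cn^{-1}(Ra_n)^{-\beta}=CR^{-\beta}s_n^2=:v.\tag{2.16}$$

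Taking $J=(Ra_n,R'a_n]$ and using Fatou's lemma, we get $E(W_{R'}-W_R)^2\le CR^{-\beta}$, so $W$ exists. Taking $J=(Ra_n,\infty)$, and letting first $n$ and then $R$ tend to $\infty$, we get the asserted convergence.

By Mecke's formula, the covariance of $W_R$ with $\eta([0,1])$ is positive and does not depend on $R\ge2$. So $W$ is nondegenerate.

Finally, let $J=(Ra_n,\infty)$. By (2.16), the event $\{Z\ge EZ-2v^{1/2},\ V\le4v\}$ has probability at least $1/2$. Then (2.4) gives

$$P(Z-EZ\le-2v^{1/2}-R^\kappa s_n)\le2\exp(-cR^\nu).$$

Since $T_{nR}-ET_{nR}\ge-ET_{nR}$, we conclude that $P(W<-CR^\kappa)\le2\exp(-cR^\nu)$ for all $R\ge2$. As $\nu/\kappa>2$, the left tail of $W$ is lighter than that of any nondegenerate normal law. ∎

For example, take a gamma density of shape 5, two standard normal densities and the usual bandwidth $a_n=n^{-1/5}$. Then $n^{7/15}(\hat\rho-E\hat\rho)$ has a non-normal limit.

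*Remark 2.1.* Limit laws need not be infinitely divisible. For Poisson $N$, the law of $N^{1/m}$ occurs in Theorem 2.2. It is not normal, and its tails are too light for a nonzero Lévy measure. For $m\ge3$ we have shown that the class of all subsequential limit laws, over densities with $0<\rho<1$, contains $\mathcal L_m$ and consists of laws satisfying (2.13). An exact description of this class remains open.
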